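\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf\Large A short proof of the optimality of threshold dividends for a spectrally positive L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a company whose uncontrolled surplus is a spectrally positive L\'evy process with non-monotone paths, and which may pay dividends at any rate up to a fixed ceiling. Yin, Wen and Zhao showed that a threshold strategy maximizes the expected discounted dividends until ruin, and expressed the maximum through scale functions. We give a short proof of their theorem. The exponential martingale and one Laplace inversion yield an exact formula for the amount by which any admissible strategy falls short of the claimed maximum. This amount is the integral of a product of two factors of equal sign, and it vanishes for the threshold strategy. The proof uses no exit or resolvent formula, no Hamilton--Jacobi--Bellman equation and no It\^o formula, and it does not distinguish bounded from unbounded variation.

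\medskip
\noindent{\bf Keywords}: Dual model, Threshold strategy, Bounded dividend rate, Occupation measure, Laplace transform, Scale function.
\end{abstract}

\section{Introduction}

In the dual risk model a company has running expenses and earns its income in random lumps, so its surplus jumps only upwards. Dividends benefit the shareholders but bring ruin closer, and one asks which way of paying them has the largest expected present value. When the payments are unrestricted, Bayraktar, Kyprianou and Yamazaki (2013) proved that a barrier strategy is optimal for a general spectrally positive L\'evy surplus.

When the dividend rate may not exceed a constant $\alpha$, the natural candidate is a threshold strategy, which pays at rate $\alpha$ above a level $b$ and pays nothing below it. Jeanblanc-Picqu\'e and Shiryaev (1995) and Asmussen and Taksar (1997) proved its optimality for Brownian motion with drift, and Ng (2009) computed its value in the compound Poisson dual model. Yin, Wen and Zhao (2014, Theorem 4.1) treated the general spectrally positive process. Their proof has three stages. The value of each threshold strategy is computed, either from exit and overshoot identities or from an integro-differential equation and an approximation. The level is then selected by a condition on the derivative of this value. Finally, a verification lemma is invoked, for whose proof they refer to Kyprianou, Loeffen and P\'erez (2012).

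P\'erez and Yamazaki (2017, Section 2.3) noted that the first stage can be read off from the resolvent formulas of Kyprianou and Loeffen (2010) for refracted L\'evy processes. Czarna, P\'erez and Yamazaki (2018) extended the theorem to two thresholds, and Junca, Moreno-Franco, P\'erez and Yamazaki (2019) to a terminal value at ruin. These are the most streamlined treatments we know. They rest on the fluctuation theory of refracted processes and on a verification lemma whose smoothness hypothesis depends on the path variation. Noba (2021) and Noba, P\'erez and Yamazaki (2023) allow jumps in both directions, in related problems that are not stopped at ruin.

In this paper we replace the three stages by one identity, Lemma 4.1, which holds for every admissible strategy. It gives the upper bound and the value of the optimal threshold strategy at the same time. From the theory of L\'evy processes we need only the exponential martingale and the existence of the scale function, in terms of which the theorem is stated. The scale function is never differentiated. We also construct the threshold strategy up to ruin in a few lines, so that no result on refracted processes is assumed.

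The theorem is due to Yin, Wen and Zhao, and the tools used here also have a history. Theorem 3.1 is the expectation form of the martingale of Kella and Whitt (1992). That martingale has been combined with Laplace inversion to study storage processes under a fixed threshold rule; see Bekker, Boxma and Resing (2009). Describing a control by its occupation measures is the idea of the linear programming approach to stochastic control; see Kurtz and Stockbridge (1998), and Goreac, Li and Xu (2022) for insurance problems. The comparison of paths in Theorem 3.2 uses the monotonicity of the drift, as in Kyprianou and Loeffen (2010, Section 3). Our contribution is the observation that the inversion can be carried out for an arbitrary strategy, and that it then proves optimality by itself.

Section 2 fixes the notation. Section 3 derives the transform identity and constructs the threshold strategies. Section 4 contains the main theorem and its proof.

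\section{The model and the control problem}

Let $X=\{X_t\}_{t\ge0}$ be a L\'evy process with no negative jumps and with non-monotone paths, and let $(\mathcal F_t)_{t\ge0}$ be the usual augmentation of its natural filtration. We write $P_x$ and $E_x$ when $X_0=x$. The Laplace exponent $\Psi$ is defined by
\[
E_0\,e^{-\theta X_t}=e^{t\Psi(\theta)},\qquad \theta\ge0 .
\]
It is finite, continuous and convex, with $\Psi(0)=0$ and $\Psi(\theta)\to\infty$ as $\theta\to\infty$. No further condition is placed on the L\'evy measure or on the mean of $X$.

Fix a discount rate $q>0$ and a ceiling $\alpha>0$. Let $\Phi$ and $\varphi$ be the unique positive solutions of
\begin{equation}\label{roots}
\Psi(\Phi)=q,\qquad \Psi(\varphi)+\alpha\varphi=q .
\end{equation}
Yin, Wen and Zhao denote them by $\Phi(q)$ and $\Phi_1(q)$.

For a function $f$ vanishing on $(-\infty,0)$ and a finite measure $m$ on $[0,\infty)$, put $\widehat f(\theta)=\int_0^\infty e^{-\theta z}f(z)\,dz$ and $\widehat m(\theta)=\int e^{-\theta y}m(dy)$. If $f\ge0$, Tonelli's theorem shows that $z\mapsto\int f(z-y)\,m(dy)$ has transform $\widehat f\,\widehat m$. By \emph{inversion} we mean the uniqueness theorem: two right-continuous functions on $[0,\infty)$ are equal if their transforms converge absolutely and agree for all large $\theta$.

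The $q$-scale function $W=W^{(q)}:\mathbb R\to[0,\infty)$ vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$, and satisfies
\begin{equation}\label{scale}
\widehat W(\theta)=\frac1{\Psi(\theta)-q},\qquad \theta>\Phi .
\end{equation}
Its existence is Theorem 8.1 of Kyprianou (2006), applied to $-X$. As usual, $Z(z)=1+q\int_0^zW(u)\,du$.

An admissible strategy $\pi$ is an adapted process $L_t=\int_0^tl_s\,ds$ with $0\le l_s\le\alpha$. Equivalently, $L$ is adapted, nondecreasing and $\alpha$-Lipschitz, with $L_0=0$. We use the progressively measurable version $l_t=\liminf_{n}n(L_t-L_{(t-1/n)^+})$ of the rate. The set of admissible strategies is denoted by $\Xi$. For an initial surplus $x\ge0$, the controlled surplus, the time of ruin and the value of $\pi$ are
\[
U_t=X_t-L_t,\qquad \tau=\inf\{t\ge0:U_t\le0\},\qquad
V_\pi(x)=E_x\int_0^\tau e^{-qt}\,l_t\,dt .
\]
Since $U$ is right-continuous and has no negative jumps,
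\begin{equation}\label{creep}
U_t>0\ \text{ for } t<\tau,\qquad U_\tau=0\ \text{ on }\{\tau<\infty\}.
\end{equation}
Thus $\tau$ is the first hitting time of $0$, and $V_\pi(0)=0$. The problem is to find
\[
V(x)=\sup_{\pi\in\Xi}V_\pi(x),\qquad x\ge0,
\]
and a strategy that attains it for all $x$.

\section{Occupation measures and threshold strategies}

Fix $x\ge0$ and $\pi\in\Xi$. Put $p=E_xe^{-q\tau}$, with $e^{-\infty}=0$, and define two finite measures on $(0,\infty)$ by
\[
\mu(B)=E_x\int_0^\tau e^{-qt}\mathbf 1_{\{U_t\in B\}}\,dt,\qquad
\nu(B)=E_x\int_0^\tau e^{-qt}\mathbf 1_{\{U_t\in B\}}\,l_t\,dt .
\]
They record the discounted time spent, and the discounted dividends paid, at each level. The total mass of $\nu$ is $V_\pi(x)$.

\begin{theorem}\label{transform}
For every $x\ge0$, $\pi\in\Xi$ and $\theta\ge0$,
\begin{equation}\label{KW}
(\Psi(\theta)-q)\,\widehat\mu(\theta)+\theta\,\widehat\nu(\theta)=p-e^{-\theta x}.
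\end{equation}
\end{theorem}

\begin{proof}
Write $e^{-qt-\theta U_t}=M_tA_t$, where
\[
M_t=e^{-\theta X_t-\Psi(\theta)t},\qquad A_t=e^{(\Psi(\theta)-q)t+\theta L_t}.
\]
Since $X$ has stationary independent increments, $M$ is a martingale with mean $e^{-\theta x}$. Also $A_t=1+\int_0^tk_sA_s\,ds$, where $k_s=\Psi(\theta)-q+\theta l_s$ is bounded and adapted. Let $T=\tau\wedge n$. By optional stopping, $E_x[M_T\mid\mathcal F_s]=M_s$ on $\{s<T\}$, so Fubini's theorem gives
\begin{align*}
E_x\,e^{-qT-\theta U_T}
&=E_xM_T+\int_0^nE_x\big[M_T\,k_sA_s\mathbf 1_{\{s<T\}}\big]\,ds\\
&=e^{-\theta x}+E_x\int_0^Tk_s\,e^{-qs-\theta U_s}\,ds .
\end{align*}
Let $n\to\infty$. By \eqref{creep} and dominated convergence, the first expression tends to $p$ and the last expectation tends to the left side of \eqref{KW}.
\end{proof}

A \emph{threshold strategy} at level $b\in\mathbb R$ is an admissible strategy such that, $P_x$-almost surely for every $x\ge0$,
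\begin{equation}\label{sde}
L_t=\alpha\int_0^t\mathbf 1_{\{U_s>b\}}\,ds\qquad\text{for } t\le\tau .
\end{equation}
Payments after ruin play no role. For $b\le0$ the strategy pays at rate $\alpha$ until ruin. Yin, Wen and Zhao take existence and uniqueness from Kyprianou and Loeffen (2010, Theorem 1), and a reader who does the same may go directly to Section 4.

\begin{theorem}\label{exist}
For each $b\in\mathbb R$ there is a threshold strategy $\pi_b$ at level $b$. It is unique up to the time of ruin.
\end{theorem}

\begin{proof}
We first show that $\mu$ has no atoms, whatever the strategy. Divide \eqref{KW} by $\theta(\Psi(\theta)-q)$ and invert, to get
\[
\mu((0,z])+\int W(z-y)\,\nu(dy)=\int_0^z\big(pW(u)-W(u-x)\big)\,du,\qquad z\ge0 .
\]
Both terms on the left are nondecreasing in $z$ and their sum is continuous, so neither of them jumps.

Now let $f_n(u)=\min\{\alpha,n(u-b)^+\}$. As $f_n$ is Lipschitz, Picard iteration along each path gives an adapted solution of $L^n_t=\int_0^tf_n(X_s-L^n_s)\,ds$. The value $f_n(u)$ is nondecreasing in both $u$ and $n$. Hence the Lipschitz function $D=L^n-L^{n+1}$, which starts at $0$, has $D'\le0$ almost everywhere on $\{D>0\}$, and so $D\le0$. Therefore $L^n$ increases to a limit $L$, which is adapted, nondecreasing and $\alpha$-Lipschitz, that is, admissible.

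Put $U=X-L$. Whenever $U_s\ne b$ we have $f_n(X_s-L^n_s)\to\alpha\mathbf 1_{\{U_s>b\}}$. The measure $\mu$ of this strategy has no atom at $b$, so almost surely $U_s\neq b$ for almost every $s<\tau$. Bounded convergence now gives \eqref{sde}.

The argument used for $D$ also applies to the difference of two solutions of \eqref{sde}, up to the earlier of their ruin times. The two solutions therefore agree until then, and are ruined together.
\end{proof}

We write $V(x,b)$ for the value of $\pi_b$.

\section{The optimal dividend strategy}

For $z\in\mathbb R$ let $h(z)=\alpha(e^{\varphi z}-1)^+$, and let $H$ be the convolution of $h$ and $W$. Thus
\[
H(z)=\alpha\int_0^z\big(e^{\varphi(z-u)}-1\big)W(u)\,du,\qquad
H'(z)=\alpha\varphi\int_0^ze^{\varphi(z-u)}W(u)\,du .
\]
The functions $h$, $H$ and $H'$ are continuous and nonnegative, and they vanish on $(-\infty,0]$. Define
\begin{equation}\label{wg}
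w(z)=\frac\alpha q-\frac{e^{\varphi z}}\varphi-H(z),\qquad
g(z)=-w'(z)=e^{\varphi z}+H'(z).
\end{equation}
Then
\begin{equation}\label{sign}
g(z)=e^{\varphi z}\le1\ \text{ for } z\le0,\qquad g(z)>1\ \text{ for } z>0 .
\end{equation}
In particular $w$ decreases continuously and strictly from $w(-\infty)=\alpha/q$ to $w(\infty)=-\infty$. Let $b^*$ be its unique real zero.

\begin{lemma}[Shortfall identity]\label{gap}
For every $x\ge0$, $\pi\in\Xi$ and $b\in\mathbb R$,
\begin{multline}\label{main}
w(b-x)-p\,w(b)-V_\pi(x)\\
=E_x\int_0^\tau e^{-qt}\,\big(g(b-U_t)-1\big)\big(l_t-\alpha\mathbf 1_{\{U_t>b\}}\big)\,dt .
\end{multline}
Consequently
\begin{equation}\label{bound}
V_\pi(x)\le w(b-x)-p\,w(b),\qquad\text{with equality if }\pi=\pi_b .
\end{equation}
\end{lemma}

\begin{proof}
We use \eqref{KW} three times. Take $\theta=0$ and multiply by $-\alpha/q$:
\begin{equation}\label{one}
\alpha\int\mu(dy)=\frac\alpha q\,(1-p).
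\end{equation}
Take $\theta=\varphi$, recall \eqref{roots}, and multiply by $e^{\varphi b}/\varphi$:
\begin{equation}\label{two}
-\alpha\int e^{\varphi(b-y)}\mu(dy)+\int e^{\varphi(b-y)}\nu(dy)
=\frac{p\,e^{\varphi b}-e^{\varphi(b-x)}}\varphi .
\end{equation}
Finally, for $\theta>\max\{\Phi,\varphi\}$, multiply by $\widehat H(\theta)=\widehat h(\theta)\widehat W(\theta)<\infty$. We have $(\Psi-q)\widehat H=\widehat h$ by \eqref{scale}, and $\theta\widehat H(\theta)$ is the transform of $H'$. Inversion gives
\begin{equation}\label{three}
\int h(b-y)\,\mu(dy)+\int H'(b-y)\,\nu(dy)=p\,H(b)-H(b-x).
\end{equation}
This holds for every real $b$, because both sides are continuous in $b$ and vanish for $b\le0$.

Add \eqref{one}, \eqref{two} and \eqref{three}. The right sides sum to $w(b-x)-p\,w(b)$. On the left, with $z=b-y$, the integrand of $\nu$ is $g(z)$ and that of $\mu$ is
\[
\alpha-\alpha e^{\varphi z}+h(z)=\alpha\,(1-g(z))\,\mathbf 1_{\{z<0\}} .
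\]
Subtracting $V_\pi(x)=\int\nu(dy)$, we find that the left side of \eqref{main} equals
\[
\int\big(g(b-y)-1\big)\,\big(\nu(dy)-\alpha\mathbf 1_{\{y>b\}}\,\mu(dy)\big),
\]
which is its right side by the definition of $\mu$ and $\nu$.

By \eqref{sign} and $0\le l_t\le\alpha$, the two bracketed factors in \eqref{main} are both nonnegative when $U_t\le b$ and both nonpositive when $U_t>b$. For $\pi_b$ the second factor vanishes for almost every $t<\tau$. This proves \eqref{bound}.
\end{proof}

\begin{theorem}[Yin, Wen and Zhao]\label{opt}
Let $X$ be a spectrally positive L\'evy process with non-monotone paths, and let $q,\alpha>0$.

{\rm(i)} If $\alpha\varphi/q>1$, then $b^*>0$ and the threshold strategy at level $b^*$ is optimal in $\Xi$. For all $x\ge0$ we have $V(x)=V(x,b^*)=w(b^*-x)$. Explicitly,
\begin{equation}\label{above}
V(x)=\frac\alpha q-\frac1\varphi\,e^{-\varphi(x-b^*)}
\end{equation}
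for $x\ge b^*$, and
\begin{equation}\label{below}
V(x)=\frac\alpha q\,Z(b^*-x)-e^{\varphi(b^*-x)}\left(\frac1\varphi+\alpha\int_0^{b^*-x}e^{-\varphi u}W(u)\,du\right)
\end{equation}
for $0\le x\le b^*$. Moreover, $b^*$ is the only solution $b\ge0$ of
\begin{equation}\label{level}
V(b,b)=\frac\alpha q-\frac1\varphi .
\end{equation}

{\rm(ii)} If $\alpha\varphi/q\le1$, then it is optimal to pay at rate $\alpha$ until ruin, and $V(x)=\frac\alpha q(1-e^{-\varphi x})$ for all $x\ge0$.
\end{theorem}

\begin{corollary}
In the compound Poisson dual model with a positive expense rate, with or without a Brownian perturbation, a threshold strategy is optimal among the strategies with rate at most $\alpha$. The distribution of the gains is arbitrary and may have atoms.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{opt}]
Take $b=b^*$ in \eqref{bound}. Since $w(b^*)=0$, we get
\[
V_\pi(x)\le w(b^*-x)=V(x,b^*)\qquad\text{for all }\pi\in\Xi\text{ and }x\ge0 .
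\]
So $\pi_{b^*}$ is optimal and $V(x)=w(b^*-x)$. As $w$ is strictly decreasing, $b^*>0$ exactly when $w(0)=\alpha/q-1/\varphi>0$.

In case (i), formulas \eqref{above} and \eqref{below} are the definition \eqref{wg} of $w(b^*-x)$ written out, using $\frac\alpha q+\alpha\int_0^zW(u)\,du=\frac\alpha qZ(z)$. For $b\ge0$, equality in \eqref{bound} with $\pi=\pi_b$ and $x=b$ reads
\[
V(b,b)=\frac\alpha q-\frac1\varphi-p\,w(b).
\]
Here $p\ge e^{-\Phi b}>0$, by \eqref{KW} at $\theta=\Phi$. Hence \eqref{level} holds if and only if $w(b)=0$, that is, $b=b^*$.

In case (ii) we have $b^*\le0$, so $\pi_{b^*}$ pays at rate $\alpha$ until ruin. The equation $w(b^*)=0$ becomes $e^{\varphi b^*}/\varphi=\alpha/q$, and therefore $w(b^*-x)=\frac\alpha q(1-e^{-\varphi x})$.
\end{proof}

\begin{remark}
The value of a general threshold strategy was not needed, but it also follows from \eqref{bound}. Fix $x\ge0$ and $\pi=\pi_b$. The function $a\mapsto w(a-x)-p\,w(a)$ attains its minimum over $\mathbb R$, namely $V(x,b)$, at $a=b$. Its derivative vanishes there, so $p=g(b-x)/g(b)$. Since $w=\frac\alpha qZ-g/\varphi$, we obtain
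\[
V(x,b)=\frac\alpha q\left(Z(b-x)-Z(b)\,\frac{g(b-x)}{g(b)}\right).
\]
This recovers Theorems 3.2 and 3.3 of Yin, Wen and Zhao (2014). The assumption made in the latter, that the L\'evy measure has no atoms when $X$ has bounded variation, is not used.
\end{remark}

\begin{remark}
Suppose that an amount $\rho<\alpha/q$, possibly negative, is received at ruin, so that $V_\pi(x)+\rho\,p$ is to be maximized. Let $b$ be the unique real solution of $w(b)=\rho$. Then \eqref{bound} says that $\pi_b$ is optimal, with value $w(b-x)$. The optimality of a threshold strategy for this criterion is known; see Junca, Moreno-Franco, P\'erez and Yamazaki (2019).
\end{remark}

\end{document}
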